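\documentclass[11pt]{article}

\usepackage{amssymb,amsfonts,amsmath}
\usepackage[authoryear,round]{natbib}
\usepackage[a4paper,textwidth=16cm,textheight=24cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1. }}{\hfill \rule{0.55em}{0.5em}\par\medskip}

\newcommand{\leqst}{\leq_{st}}
\newcommand{\geqst}{\geq_{st}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bbeta}{\boldsymbol{\beta}}

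\begin{document}

\title{Stochastic Ordering of $(n-k)$-out-of-$n$ Systems under Different Archimedean Copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare systems with heterogeneous components whose joint distributions are given by two Archimedean copulas with smooth positive generators $\psi_1$ and $\psi_2$. Assume that the first $k+1$ derivatives of $\psi_1^{-1}\circ\psi_2$ alternate in sign, as happens within the positively dependent Clayton, Frank, Gumbel and Ali--Mikhail--Haq families when $\psi_2$ has the larger parameter. We prove that the $(n-k)$-th failure is stochastically later in the second system whenever each parallel subsystem of size $n-k$ is stochastically longer lived there. A version holds for every coherent system. In transformation models, dominance for all parameter vectors is then equivalent to one inequality between diagonal sections of the copulas.

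When one vector is independent and the other has a completely monotone generator or an MTP$_2$ density, we obtain comparisons in both directions, through parallel and series subsystems. For two dependent vectors we give a sufficient condition for the reverse direction. In several standard models, these results yield the smallest factor on the marginal parameters that compensates for a change of copula.
\end{abstract}

\noindent\textbf{Keywords}: Stochastic dominance, Archimedean copula, Order statistics, Cut set, Association

\noindent\textbf{MSC 2020 Classification}: 60E15, 62H05, 62N05

\section{Introduction}

The dependence between the components of a system is usually known less precisely than their marginal lifetimes. One would therefore like to know how the system lifetime reacts to a change of copula, and how much the components must be improved to make up for it. For parallel and series systems the direction of the effect is classical: association shortens the life of the former and lengthens the life of the latter, see \cite{EPW1967}. Most redundant designs lie between these extremes, and their lifetimes are intermediate order statistics. For those, dependence may help at some times and harm at others.

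With Archimedean copulas, the standard way to change the generator is the super-additivity lemma of \cite{LF2015}, which orders the probabilities of orthants. Accordingly, most comparisons of heterogeneous samples concern extremes, or their immediate neighbours, as in \cite{LF2015}, \cite{FLL2016} and \cite{PKP2021}. Under a stronger condition on the generators, \cite{Joe1997} and \cite{WeiHu2002} obtained the concordance and supermodular orders, but the event that an intermediate number of failures has been reached does not have a supermodular or submodular indicator. General coherent systems may be compared through their distortion functions, see \cite{NdA2017} and \cite{Torrado2026a}, where an inequality between two functions of $n$ variables is the condition that remains to be verified. For identically distributed components, \cite{Torrado2026b} gives an exact series for the departure of the reliability from its value under independence.

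Our starting point is \cite{AHO2026}, who consider marginals obtained by transforming a common baseline. They compare parallel and series systems with two different generators. For $(n-k)$-out-of-$n$ systems they establish a finite difference formula, and deduce a comparison when both systems have the same copula and the parameters are ordered coordinatewise.

In this paper we treat $(n-k)$-out-of-$n$ systems with different copulas. We first observe that, for intermediate order statistics, no comparison with equal marginals can hold for all parameter vectors, so the question is which change of the marginals compensates for the change of copula. The main result, Theorem~\ref{thm:main}, states that, when the derivatives of the composed generator alternate in sign, dominance between certain parallel subsystems passes to the whole system. For $(n-k)$-out-of-$n$ systems in transformation models, this reduces an inequality in $n$ variables to an equivalent inequality in one variable (Theorem~\ref{thm:diag}). When one system has independent components and the other is positively dependent in a suitable sense, a different argument removes the condition on the derivatives and gives both directions (Theorem~\ref{thm:indep}). This extends the two bounds of \cite{EPW1967} to every order statistic, under a stronger dependence assumption. For two dependent systems, series subsystems do not control the reverse direction, and there we only prove a sufficient condition (Theorem~\ref{thm:radial}), which is sharp for Clayton copulas with proportional reversed hazard rates. Section~\ref{sec:models} computes optimal compensating factors and extends a theorem of \cite{BP2006} to two families of dependent exponential samples.

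\section{Notations and preliminary results}

We write $F_X$ for the distribution function of $X$, and $X\leqst Y$ if $F_X\geq F_Y$. Monotonicity is meant in the weak sense. Let $[n]=\{1,\ldots,n\}$. For $B\subseteq[n]$ we put $t_B=\sum_{i\in B}t_i$ and $q^B=\prod_{i\in B}q_i$, and $e_r(\mathbf{q})=\sum_{|B|=r}q^B$ is the elementary symmetric function of order $r$.

\subsection{Archimedean copulas and transformation models}

Throughout, $n\geq2$ and a \emph{generator} is a continuous function $\psi:[0,\infty)\to(0,1]$ with $\psi(0)=1$ and $\psi(\infty)=0$, of class $C^n$ on $(0,\infty)$, such that $(-1)^j\psi^{(j)}\geq0$ for $j\leq n$. Then $\psi'<0$, and we denote the inverse by $\phi$, with $\phi(0)=\infty$. The function $C_\psi(\mathbf{u})=\psi(\sum_i\phi(u_i))$ is a copula, see \cite{MN2009}. Unless stated otherwise, $\bX=(X_1,\ldots,X_n)$ and $\bY=(Y_1,\ldots,Y_n)$ have joint distribution functions $C_{\psi_1}(F_{X_1},\ldots,F_{X_n})$ and $C_{\psi_2}(F_{Y_1},\ldots,F_{Y_n})$. We set
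\[
g=\phi_1\circ\psi_2,\qquad \delta_{j,r}(v)=\psi_j(r\phi_j(v)),\quad j=1,2.
\]
Thus $g$ is an increasing bijection of $[0,\infty]$, $\psi_2=\psi_1\circ g$, and $\delta_{j,r}$ is the diagonal section of the $r$-dimensional margin of $C_{\psi_j}$.

\begin{definition}
The function $g$ is $d$-alternating if $(-1)^{j-1}g^{(j)}\geq0$ on $(0,\infty)$ for $j=1,\ldots,d$.
\end{definition}

This is the condition used to nest Archimedean copulas, see \citet[Chapter~4]{Joe1997}. For $d=2$ it says that $\phi_2\circ\psi_1$ is convex, hence super-additive, so that $\bY$ is the more dependent vector.

\begin{example}\label{ex:fams}
Let $\psi_1$ and $\psi_2$ belong to one of the following families, with parameters $\gamma_1\leq\gamma_2$. Then $g$ is $d$-alternating for every $d$.
\begin{enumerate}
\item Clayton: $\psi(t)=(1+\gamma t)^{-1/\gamma}$, $\gamma\geq0$, where $\gamma=0$ stands for $e^{-t}$. For $\gamma_2>0$ we have $g'(t)=(1+\gamma_2t)^{\gamma_1/\gamma_2-1}$.
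\item Gumbel: $\psi(t)=\exp(-t^{1/\gamma})$, $\gamma\geq1$. Here $g(t)=t^{\gamma_1/\gamma_2}$.
\item Ali--Mikhail--Haq (AMH): $\psi(t)=\frac{1-\gamma}{e^t-\gamma}$, $0\leq\gamma<1$. Here $g'(t)=\sum_{j\geq0}\bigl(\frac{\gamma_2-\gamma_1}{1-\gamma_1}\bigr)^je^{-jt}$.
\item Frank: $\psi(t)=-\frac1\gamma\log\bigl(1-(1-e^{-\gamma})e^{-t}\bigr)$, $\gamma>0$. See \cite{Joe1997} or \cite{Hofert2008}.
\end{enumerate}
\end{example}

We shall also use Williamson's representation, see \citet[Section~3]{MN2009}: for every generator $\psi$ and $1\leq k\leq n-1$,
\begin{equation}\label{eq:will}
\psi(t)=\Eb\left(1-\frac tR\right)_+^k,\quad\text{where $R>0$ has density }\ \frac{(-1)^{k+1}}{k!}\rho^k\psi^{(k+1)}(\rho).
\end{equation}
We call $R$ the radial variable of $\psi$ in dimension $k+1$.

A \emph{transformation model} is a family of distribution functions $T(\beta,F)$, $\beta\in\Theta$, built from a baseline $F$. We call it \emph{full} if, for some $x_0$, the map $\beta\mapsto T(\beta,F)(x_0)$ takes every value in $(0,1)$. The proportional hazard rates (PHR), proportional reversed hazard rates (PRHR) and odds-Marshall-Olkin (oMO) models studied in \cite{AHO2026} are
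\[
T_e(\beta,F)=1-(1-F)^\beta,\qquad T_c(\beta,F)=F^\beta,\qquad
T_o(\beta,F)=\frac{\beta F^\theta}{\beta F^\theta+(1-F)^\theta},
\]
with $\beta>0$ and a fixed $\theta>0$. All three are full when $F$ is continuous. The notations $X_{r:n}(\balpha)$ and $Y_{r:n}(\bbeta)$ indicate that $F_{X_i}=T(\alpha_i,F)$ and $F_{Y_i}=T(\beta_i,F)$.

\subsection{Systems and critical sets}

We identify a \emph{system} with its family $\cS$ of cut sets, that is, the sets of components whose failure stops it. This family is nonempty, is closed under taking supersets, and does not contain $\varnothing$. Every coherent system is of this form, and its lifetime is $X_\cS=\min_{A\in\cS}\max_{i\in A}X_i$.

\begin{definition}
For $A\in\cS$, let $\kappa(A)=\{i\in A:\ A\setminus\{i\}\notin\cS\}$. The nonempty sets of the form $\kappa(A)$ are the critical sets of $\cS$.
\end{definition}

Note that $\kappa(A)$ is contained in every cut set $B\subseteq A$. In particular, each critical set lies inside a minimal cut set. By the $(n-k)$-out-of-$n$ system we mean $\cS_k=\{A:|A|\geq n-k\}$, which stops at the $(n-k)$-th failure and has lifetime $X_{n-k:n}$. Its critical sets are exactly the sets of size $n-k$.

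For $M:\cS\to\mathbb{R}$ define
\[
M^*(A)=\sum_{B\supseteq A}(-1)^{|B\setminus A|}M(B),\qquad Q_\cS(M)=\sum_{A\in\cS}M^*(A).
\]
M\"obius inversion gives $M(B)=\sum_{A\supseteq B}M^*(A)$. The functional $Q_\cS$ is linear and $Q_\cS(1)=1$. For a real function $f$, let $H_\cS(f;\bt)$ be the value of $Q_\cS$ at $B\mapsto f(t_B)$. If $M(B)$ is the probability that all components in $B$ have failed, then $M^*(A)$ is the probability that the failed set is exactly $A$. Hence, with $s_i=\phi_1(F_{X_i}(x))$ and $t_i=\phi_2(F_{Y_i}(x))$,
\begin{equation}\label{eq:cdf}
\Pb(X_\cS\leq x)=H_\cS(\psi_1;\bs),\qquad \Pb(Y_\cS\leq x)=H_\cS(\psi_2;\bt).
\end{equation}

\section{Stochastic dominance under different copulas}

The following observation explains why the marginals must change together with the copula.

\begin{proposition}\label{prop:none}
Let $T$ be full and $1\leq k\leq n-2$. If $X_{n-k:n}(\bbeta)\leqst Y_{n-k:n}(\bbeta)$ for every $\bbeta\in\Theta^n$, then $C_{\psi_1}=C_{\psi_2}$.
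\end{proposition}
\begin{proof}
At time $x_0$, give two components arbitrary failure probabilities $v_1,v_2\in(0,1)$. Let $n-k-2$ of the other probabilities tend to $1$ and the remaining $k$ tend to $0$. The limit is the parallel system of the first two components, so the bivariate margins satisfy $C_{\psi_1}(v_1,v_2)\geq C_{\psi_2}(v_1,v_2)$. Using $n-k-1$ and $k-1$ components instead, the limit is the series system, with failure probability $v_1+v_2-C_{\psi_j}(v_1,v_2)$, and we get the opposite inequality. An Archimedean copula is obtained by iterating its bivariate margin, so the result follows.
\end{proof}

\subsection{Stochastic dominance through parallel subsystems}

We need three auxiliary results. The first extends Proposition~3.14 of \cite{AHO2026} to arbitrary systems. For $f(t)=e^{-t}$ it is the formula of \cite{Russo1981}.

\begin{lemma}\label{lem:der}
Assume that every cut set of $\cS$ has at least $n-k$ elements, and let $f$ be of class $C^{k+1}$ on $(0,\infty)$. For $\bt\in(0,\infty)^n$,
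\begin{equation}\label{eq:der}
\frac{\partial}{\partial t_i}H_\cS(f;\bt)=\sum_{\substack{A\in\cS\\ i\in\kappa(A)}}(-1)^{n-|A|}\int_{\prod_{j\notin A}[0,t_j]}f^{(n-|A|+1)}\Bigl(t_A+\sum_{j\notin A}z_j\Bigr)\,d\mathbf{z},
\end{equation}
where the integral is read as $f'(t_{[n]})$ when $A=[n]$.
\end{lemma}
\begin{proof}
Put $M(B)=f'(t_B)$ and $M_i(B)=M(B)\mathbf{1}_{\{i\in B\}}$, so that the derivative is $Q_\cS(M_i)$. We have $M_i^*(A)=M^*(A)$ if $i\in A$, and $M_i^*(A)=-M^*(A\cup\{i\})$ otherwise. After cancellation, $Q_\cS(M_i)$ is the sum of $M^*(A)$ over the cut sets with $i\in\kappa(A)$. Finally, $(-1)^{n-|A|}M^*(A)$ is the iterated forward difference of $f'$ at $t_A$ with increments $t_j$, $j\notin A$, which equals the integral in \eqref{eq:der}.
\end{proof}

\begin{lemma}\label{lem:alt}
Assume that every cut set of $\cS$ has at least $n-k$ elements and that $g$ is $(k+1)$-alternating. With $K=\kappa([n])$, for all $\bs,\bt\in[0,\infty)^n$,
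\[
H_\cS(g;\bt)\geq g(t_K)\qquad\text{and}\qquad H_\cS(\mathrm{id};\bs)=s_K.
\]
\end{lemma}
\begin{proof}
For $f=g$ every term in \eqref{eq:der} is nonnegative, so, by continuity, $H_\cS(g;\cdot)$ is increasing on $[0,\infty)^n$. Replace $t_i$ by $0$ for all $i\notin K$. As every cut set contains $K$, the function $B\mapsto g(t_B)$ becomes the constant $g(t_K)$ on $\cS$, and the inequality follows. For $f=\mathrm{id}$, only $A=[n]$ can contribute to \eqref{eq:der}. Hence the coordinates outside $K$ have no effect, and the same replacement gives the equality.
\end{proof}

\begin{lemma}\label{lem:prod}
For $A\in\cS$, regard $\cS|A=\{B\in\cS:B\subseteq A\}$ as a system with component set $A$. For any functions $M$ and $L$ on $\cS$,
\[
Q_\cS(ML)=\sum_{A\in\cS}M^*(A)\,Q_{\cS|A}(L).
\]
\end{lemma}
\begin{proof}
We have $ML=\sum_{A\in\cS}M^*(A)L_A$, where $L_A(B)=L(B)\mathbf{1}_{\{B\subseteq A\}}$. By definition, $Q_\cS(L_A)=Q_{\cS|A}(L)$.
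\end{proof}

We can now prove the main result. It assumes no ordering between the marginals beyond the comparison of the critical sets. The proof interpolates between the two distributions, a familiar device for Gaussian and infinitely divisible vectors, see \cite{HPS1998}.

\begin{theorem}\label{thm:main}
Let $0\leq k\leq n-1$ and assume that $g=\phi_1\circ\psi_2$ is $(k+1)$-alternating. Let $\cS$ be a system whose cut sets have at least $n-k$ elements. If
\begin{equation}\label{eq:par}
\max_{i\in B}X_i\leqst\max_{i\in B}Y_i
\end{equation}
for every critical set $B$ of $\cS$, then $X_\cS\leqst Y_\cS$. In particular, if \eqref{eq:par} holds for all $B$ of size $n-k$, then $X_{n-k:n}\leqst Y_{n-k:n}$.
\end{theorem}
\begin{proof}
Fix $x$ and let $\bs,\bt\in[0,\infty]^n$ be as in \eqref{eq:cdf}. Condition \eqref{eq:par} gives $\psi_1(s_B)\geq\psi_2(t_B)$, that is,
\begin{equation}\label{eq:sg}
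s_B\leq g(t_B)\quad\text{for every critical set }B.
\end{equation}
These inequalities remain true when $s_i$ is replaced by $\min\{s_i,m\}$ and $t_i$ by $\min\{t_i+\frac1m,g^{-1}(nm)\}$. As $m\to\infty$, the corresponding expressions in \eqref{eq:cdf} converge to the original ones. So we may assume that $\bs\in[0,\infty)^n$ and $\bt\in(0,\infty)^n$.

For $\tau\in[0,1]$ define
\[
a_\tau(B)=(1-\tau)s_B+\tau g(t_B),\qquad G(\tau)=Q_\cS(\psi_1\circ a_\tau).
\]
The function $G$ is continuous, with $G(0)=H_\cS(\psi_1;\bs)$ and $G(1)=H_\cS(\psi_2;\bt)$, so it suffices to show that $G'\leq0$ on $(0,1)$. Put $M_\tau=-\psi_1'\circ a_\tau$ and $L(B)=s_B-g(t_B)$. By Lemma~\ref{lem:prod},
\begin{equation}\label{eq:G}
G'(\tau)=Q_\cS(M_\tau L)=\sum_{A\in\cS}M_\tau^*(A)\,Q_{\cS|A}(L).
\end{equation}
Fix $A\in\cS$. The cut sets of $\cS|A$ have at least $|A|-k$ elements, so Lemma~\ref{lem:alt} applies to this system and gives
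\[
Q_{\cS|A}(L)\leq s_{\kappa(A)}-g(t_{\kappa(A)})\leq0.
\]
The last inequality is \eqref{eq:sg} when $\kappa(A)\neq\varnothing$, and is trivial otherwise.

It remains to check that $M_\tau^*(A)\geq0$. Let $d=n-|A|\leq k$. The case $d=0$ is clear. Otherwise, for $\mathbf{z}=(z_j)_{j\notin A}\in[0,1]^d$, put
\[
a(\mathbf{z})=(1-\tau)\Bigl(s_A+\sum_{j\notin A}s_jz_j\Bigr)+\tau g\Bigl(t_A+\sum_{j\notin A}t_jz_j\Bigr)>0.
\]
Write $\partial_J$ for the mixed derivative taken once in each $z_j$, $j\in J$. Then
\[
M_\tau^*(A)=(-1)^d\int_{[0,1]^d}\partial_{[n]\setminus A}\bigl[-\psi_1'(a(\mathbf{z}))\bigr]\,d\mathbf{z}.
\]
By the chain rule, the integrand is the sum, over all partitions $\{J_1,\ldots,J_p\}$ of $[n]\setminus A$, of
\[
-\psi_1^{(p+1)}(a)\,\prod_{l=1}^p\partial_{J_l}a.
\]
Since $p+1\leq n$, we have $(-1)^p\bigl(-\psi_1^{(p+1)}\bigr)\geq0$. Since $g$ is alternating, $(-1)^{|J_l|-1}\partial_{J_l}a\geq0$. Each term is therefore nonnegative after multiplication by $(-1)^{p+(d-p)}=(-1)^d$. Thus $M_\tau^*(A)\geq0$, and \eqref{eq:G} gives $G'\leq0$.
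\end{proof}

\begin{remark}
With $k=n-1$ there is no restriction on $\cS$, so for the pairs in Example~\ref{ex:fams} the theorem covers every coherent system. It also improves on coordinatewise comparison when $\psi_1=\psi_2$: for $X_{n-k:n}\leqst Y_{n-k:n}$ it suffices that, at each $x$, the $n-k$ largest of the differences $s_i-t_i$ have a nonpositive sum.
\end{remark}

In transformation models the condition on subsystems is also necessary, once dominance is required for all parameter vectors, and only subsystems with identical components need to be checked.

\begin{theorem}\label{thm:diag}
Let $1\leq k\leq n-1$, $r=n-k$, and assume that $g$ is $(k+1)$-alternating. Let $T$ be full, let $h$ be an increasing bijection of $[0,1]$, and take $F_{Y_i}=T(\beta_i,F)$ and $F_{X_i}=h\circ F_{Y_i}$. Then $X_{r:n}\leqst Y_{r:n}$ for every $\bbeta\in\Theta^n$ if and only if
\begin{equation}\label{eq:diag}
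\delta_{2,r}(v)\leq\delta_{1,r}(h(v)),\qquad 0<v<1.
\end{equation}
If $g$ is $n$-alternating, \eqref{eq:diag} also implies $X_\cS\leqst Y_\cS$ for every system whose minimal cut sets have at most $r$ elements.
\end{theorem}
\begin{proof}
For necessity, choose $r$ parameters such that $F_{Y_i}(x_0)=v$ and let $F_{Y_i}(x_0)\to0$ for the other $k$ components. The failure probabilities of the two systems at $x_0$ converge to the two sides of \eqref{eq:diag}.

Conversely, with $\bs$ and $\bt$ as in \eqref{eq:cdf}, inequality \eqref{eq:diag} gives $rs_i\leq g(rt_i)$ for every $i$. The function $g$ is concave and $g(0)=0$, so for $|B|\leq r$,
\[
s_B\leq\frac1r\Bigl(\sum_{i\in B}g(rt_i)+(r-|B|)g(0)\Bigr)\leq g(t_B).
\]
Hence \eqref{eq:par} holds for all nonempty sets with at most $r$ elements. Both assertions now follow from Theorem~\ref{thm:main}, used with $n-1$ in place of $k$ for the second one.
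\end{proof}

Thus the least admissible correction of the marginals is $h=\delta_{1,r}^{-1}\circ\delta_{2,r}$. It depends on the number $r$ of failures that stop the system, but not on $n$. The next example shows that, for each $k\geq1$, Theorem~\ref{thm:main} becomes false if $g$ is only $k$-alternating. In particular, super-additivity of $\phi_2\circ\psi_1$ cannot replace the assumption when $k\geq2$.

\begin{example}
Let $n=k+1$, $\psi_1(t)=e^{-t}$ and $\psi_2=e^{-g}$, where $g(0)=0$ and
\[
g'(t)=1+\tfrac12\varepsilon^kp(t/\varepsilon),\qquad p(y)=(y+k-1)e^{-y}.
\]
As $(-1)^jp^{(j)}(y)=(y+k-1-j)e^{-y}$, the function $g$ is $k$-alternating. Moreover, $g'-1$ and $g^{(j)}$, $2\leq j\leq k$, are $O(\varepsilon)$ uniformly in $t$. It follows that $(-1)^j\psi_2^{(j)}/\psi_2=1+O(\varepsilon)$ for $j\leq k$, and
\[
\frac{(-1)^n\psi_2^{(n)}(t)}{\psi_2(t)}=1+\tfrac12(t/\varepsilon-1)e^{-t/\varepsilon}+O(\varepsilon)\geq\tfrac12+O(\varepsilon).
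\]
So $\psi_2$ is a generator for small $\varepsilon$. Let all marginals be standard uniform, so that \eqref{eq:par} holds for the sets of size $n-k=1$. As $x\uparrow1$,
\[
\frac{\Pb(Y_{1:n}>x)}{\Pb(X_{1:n}>x)}\longrightarrow\frac{(-1)^n\psi_2^{(n)}(0)}{(-\psi_2'(0))^n}=\tfrac12+O(\varepsilon).
\]
Hence $X_{1:n}\leqst Y_{1:n}$ fails for small $\varepsilon$.
\end{example}

\subsection{Stochastic dominance with respect to independent components}

When $\bX$ has independent components, a positive dependence property of $\bY$ may replace the Archimedean structure. The property we need is the downward FKG property of \cite{LS2006}, with zeros and ones interchanged.

\begin{definition}
A random set $D\subseteq[n]$ is upward FKG if, for every $B$ with $\Pb(B\subseteq D)>0$, any two increasing functions of $D$ have nonnegative covariance under $\Pb(\,\cdot\mid B\subseteq D)$.
\end{definition}

\begin{lemma}\label{lem:bern}
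Let $N$ be a sum of independent Bernoulli variables, and let $\rho$ be the product of the success probabilities of $m\geq0$ of them. Then $\rho\,\Pb(N\leq m)\leq\Pb(N=m)$.
\end{lemma}
\begin{proof}
Write $N=U+V$, where $U$ is the sum of the $m$ chosen variables. The sequence $u_j=\Pb(U=j)$ is log-concave without internal zeros, as convolution preserves this property. Hence $u_mu_{j-l}\leq u_ju_{m-l}$ for $0\leq l\leq j\leq m$. Multiplying by $\Pb(V=l)$ and summing over $l$ gives $u_m\Pb(N=j)\leq u_j\Pb(N=m)$. Now sum over $j\leq m$ and note that $u_m=\rho$.
\end{proof}

\begin{proposition}\label{prop:fkg}
Let $D\subseteq[n]$ be upward FKG, and let $E$ contain each $i\in[n]$ independently with probability $q_i$. Let $1\leq r\leq n$. If $\Pb(B\subseteq D)\leq q^B$ for all $B$ of size $r$, then
\[
\Pb(|D|\geq r)\leq\Pb(|E|\geq r).
\]
\end{proposition}
\begin{proof}
We use induction on $n\geq1$, for all $r$ simultaneously. The case $r=n$ is the hypothesis, so let $r<n$. By continuity we may assume that all $q_i$ are positive. Put $\pi_i=\Pb(i\in D)$. Association gives $\pi^B\leq\Pb(B\subseteq D)\leq q^B$ when $|B|=r$, so some index satisfies $\pi_i\leq q_i$. Relabel the components so that $\pi_n\leq q_n$ and $q_1\geq\cdots\geq q_{n-1}$.

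Let $m=r-1$, $D'=D\setminus\{n\}$ and $N=|E\setminus\{n\}|$. The set $D'$ is upward FKG, so $\Pb(|D'|>m)\leq\Pb(N>m)$ by induction. This settles the case $\pi_n=0$. Otherwise, put $\sigma=\pi_n/q_n\in(0,1]$ and $b=\Pb(|D'|\geq m\mid n\in D)$. By association,
\[
\Pb(|D|\geq r)\leq\pi_nb+(1-\pi_n)\Pb(|D'|>m)\leq\pi_nb+(1-\pi_n)\Pb(N>m).
\]
Since $\Pb(|E|\geq r)=\Pb(N>m)+q_n\Pb(N=m)$, it is enough to prove that
\begin{equation}\label{eq:goal}
\sigma\bigl(b-\Pb(N>m)\bigr)\leq\Pb(N=m).
\end{equation}
If $\sigma\leq q_1\cdots q_m$, which includes the case $m=0$, this follows from $b\leq1$ and Lemma~\ref{lem:bern}.

Assume then that $q_1\cdots q_m<\sigma$. By continuity, there is $\zeta\in(q_m,1]$ such that the numbers $p_j=\max\{q_j,\zeta\}$, $j\leq n-1$, satisfy $p_1\cdots p_m=\sigma$. Put $\widetilde q_j=q_j/p_j\leq1$. The $p_j$ are decreasing, so $p^J\leq\sigma$ for each $J\subseteq[n-1]$ of size $m$, and
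\[
\Pb(J\subseteq D'\mid n\in D)\leq q^J/\sigma\leq\widetilde q^{\,J}.
\]
Given $n\in D$, the set $D'$ is still upward FKG. The induction hypothesis yields $b\leq\Pb(|\widetilde E|\geq m)$, where $\widetilde E$ contains each $j\leq n-1$ independently with probability $\widetilde q_j$.

Construct $E\setminus\{n\}$ by retaining each $j\in\widetilde E$ independently with probability $p_j$. Then $N\leq|\widetilde E|$, and therefore
\begin{equation}\label{eq:thin}
b-\Pb(N>m)\leq\Pb(|\widetilde E|\geq m,\ N\leq m).
\end{equation}
Fewer than $m$ indices have $q_j>\zeta$, and they belong to $\widetilde E$ almost surely. All the others have $p_j=\zeta$. Hence, whenever $|\widetilde E|\geq m$, the set $\widetilde E$ contains a set $J$ of size $m$ with $p^J=\sigma$. On this event, Lemma~\ref{lem:bern} gives $\sigma\Pb(N\leq m\mid\widetilde E)\leq\Pb(N=m\mid\widetilde E)$. Integrating over the event and using \eqref{eq:thin}, we obtain \eqref{eq:goal}.
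\end{proof}

The closest result we know is Theorem~1.3 of \cite{LS2006}, where an exchangeable FKG vector is compared with an i.i.d.\ one through a single event involving all $n$ coordinates. Proposition~\ref{prop:fkg} needs no symmetry and uses only $r$-dimensional margins. Such margins were also used by \cite{Sarkar2008} to obtain inequalities of Simes type for order statistics.

\begin{theorem}\label{thm:indep}
Let $\bX$ have independent components. Assume that $\bY$ has an MTP$_2$ density, or that its copula or its survival copula is Archimedean with a completely monotone generator. Let $0\leq k\leq n-1$.
\begin{enumerate}
\item If $\max_{i\in B}X_i\leqst\max_{i\in B}Y_i$ for all $B$ of size $n-k$, then $X_{n-k:n}\leqst Y_{n-k:n}$.
\item If $\min_{i\in B}X_i\geqst\min_{i\in B}Y_i$ for all $B$ of size $k+1$, then $X_{n-k:n}\geqst Y_{n-k:n}$.
\end{enumerate}
\end{theorem}
\begin{proof}
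Apply Proposition~\ref{prop:fkg} to $D=\{i:Y_i\leq x\}$ with $r=n-k$, and to $D=\{i:Y_i>x\}$ with $r=k+1$. We only have to check that these sets are upward FKG. An MTP$_2$ density remains MTP$_2$ when restricted to a product of intervals, and MTP$_2$ vectors are associated \citep{KR1980}.

In the Archimedean case, the generator is the Laplace transform of a positive variable $W$. We may then realise $D$ so that, given $W$, the events $\{i\in D\}$ are independent, with probabilities all of the form $e^{-Wt_i}$ or all of the form $1-e^{-Wt_i}$. Conditioning on $B\subseteq D$ changes the law of $W$ and replaces the probabilities indexed by $B$ with $1$. Two increasing functions of $D$ have nonnegative covariance given $W$, and their conditional means are monotone in $W$ in the same direction. Their covariance is thus nonnegative.
\end{proof}

\begin{corollary}
Let $\psi_1(t)=e^{-t}$, let $\psi_2$ be completely monotone, and let $0\leq k\leq n-1$. Take $T$, $h$ and the marginals as in Theorem~\ref{thm:diag}. Then:
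\begin{enumerate}
\item $X_{n-k:n}\leqst Y_{n-k:n}$ for every $\bbeta$ if and only if $\delta_{2,n-k}(v)\leq h(v)^{n-k}$ for $0<v<1$;
\item $X_{n-k:n}\geqst Y_{n-k:n}$ for every $\bbeta$ if and only if
\[
\sum_{j=0}^{k+1}(-1)^j\binom{k+1}{j}\psi_2(j\phi_2(v))\leq(1-h(v))^{k+1},\qquad 0<v<1.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
The left-hand sides are $\Eb\, e^{-(n-k)W\phi_2(v)}$ and $\Eb(1-e^{-W\phi_2(v)})^{k+1}$. By H\"older's inequality, the stated conditions imply those of Theorem~\ref{thm:indep}. Necessity in assertion~1 is proved as in Theorem~\ref{thm:diag}. For assertion~2, take $F_{Y_i}(x_0)=v$ for $k+1$ components and let $F_{Y_i}(x_0)\to1$ for the others.
\end{proof}

\subsection{Stochastic dominance in the reverse direction}

In view of Theorem~\ref{thm:indep}, one might expect a counterpart of Theorem~\ref{thm:main} based on series subsystems. This fails even when the two copulas coincide.

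\begin{example}
Let $n=3$, $k=1$ and $\psi_1(t)=\psi_2(t)=(1+t)^{-1}$. Let all lifetimes take values in $\{0,1\}$, with probabilities of the value $0$ equal to $(\frac12,\frac23,\frac23)$ for $\bX$ and $(0,\frac{10}{13},\frac{10}{13})$ for $\bY$. The series subsystems $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$ survive time $0$ with probabilities $\frac7{30},\frac7{30},\frac16$ for $\bX$, and with the smaller probabilities $\frac3{13},\frac3{13},\frac9{104}$ for $\bY$. Nevertheless,
\[
\Pb(X_{2:3}>0)=\tfrac{11}{30}<\tfrac38=\Pb(Y_{2:3}>0).
\]
\end{example}

A sufficient condition is obtained by comparing radial variables in dimension $k+1$ instead. It requires no assumption on $g$.

\begin{theorem}\label{thm:radial}
Let $1\leq k\leq n-1$, and let $R_1$ and $R_2$ be the radial variables of $\psi_1$ and $\psi_2$ in dimension $k+1$. Let $\eta$ be an increasing bijection of $[0,\infty]$ such that $\eta(t)/t$ is decreasing and $R_1\leqst\eta(R_2)$. If $F_{X_i}\leq\psi_1\circ\eta\circ\phi_2\circ F_{Y_i}$ for every $i$, then $X_{n-k:n}\geqst Y_{n-k:n}$.
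\end{theorem}
\begin{proof}
Put $\omega(t)=(1-t)_+^k$ and $w(\bt)=H_{\cS_k}(\omega;\bt)$. Each $\omega(t_B)$, and hence $w(\bt)$, depends on $\bt$ only through the numbers $\min\{t_i,1\}$.

We claim that $w$ is decreasing in each coordinate. Let $\chi$ be a smooth density supported in $[0,1]$ and put $\omega_\varepsilon(t)=\int\omega(t+\varepsilon y)\chi(y)\,dy$. This function is smooth, and
\[
(-1)^k\omega_\varepsilon^{(k)}(t)=k!\int\mathbf{1}_{\{t+\varepsilon y<1\}}\chi(y)\,dy
\]
is decreasing in $t$. For $\cS_k$, only sets of size $n-k$ occur in \eqref{eq:der}, so every partial derivative of $H_{\cS_k}(\omega_\varepsilon;\cdot)$ is a sum of integrals of $(-1)^k\omega_\varepsilon^{(k+1)}\leq0$. Letting $\varepsilon\to0$ proves the claim.

Now fix $x$ and let $\bs,\bt$ be as in \eqref{eq:cdf}, so that $s_i\geq\eta(t_i)$. For every $\rho>0$,
\[
\min\{s_i/\eta(\rho),1\}\geq\min\{t_i/\rho,1\}.
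\]
Indeed, this follows from the monotonicity of $\eta$ when $t_i\geq\rho$, and from that of $\eta(t)/t$ when $t_i<\rho$. As $\rho\mapsto w(\bs/\rho)$ is increasing, \eqref{eq:will} and the linearity of $H_{\cS_k}$ in its first argument give
\[
\Pb(X_{n-k:n}\leq x)=\Eb\, w(\bs/R_1)\leq\Eb\, w(\bs/\eta(R_2))\leq\Eb\, w(\bt/R_2)=\Pb(Y_{n-k:n}\leq x).
\]
\end{proof}

\section{Sharp comparisons for specific transformation models}\label{sec:models}

We now determine the smallest factor on the parameters that compensates for a change of copula. In this section the baseline $F$ is continuous, $c>0$, $1\leq k\leq n-1$ and, unless stated otherwise, $r=n-k$. The generators are taken from one family of Example~\ref{ex:fams}, with $\gamma_1\leq\gamma_2$. We use two known facts about independent exponential variables.

\begin{lemma}[\citealp{BP1999,BP2006}]\label{lem:BP}
\mbox{}
\begin{enumerate}
\item Let $\xi_0,\ldots,\xi_k$ be independent standard exponential variables. If $(\lambda_l)$ and $(\mu_l)$ are positive and increasing, and $\prod_{l\leq j}\lambda_l\leq\prod_{l\leq j}\mu_l$ for $j=0,\ldots,k$, then $\sum_l\xi_l/\mu_l\leqst\sum_l\xi_l/\lambda_l$.
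\item Let $Z_1,\ldots,Z_n$ be independent exponential variables with rates $\alpha_1,\ldots,\alpha_n$, and let $X_1,\ldots,X_n$ be independent exponential variables with common rate $\lambda$. For $1\leq r\leq n$, we have $X_{r:n}\leqst Z_{r:n}$ if and only if $\binom nr\lambda^r\geq e_r(\balpha)$.
\end{enumerate}
\end{lemma}

\subsection{The PRHR model}

\begin{proposition}
Consider the model $T_c$ and Gumbel copulas with $1\leq\gamma_1\leq\gamma_2$. Then $X_{r:n}(\bbeta/c)\leqst Y_{r:n}(\bbeta)$ for every $\bbeta$ if and only if $c\geq r^{1/\gamma_1-1/\gamma_2}$.
\end{proposition}
\begin{proof}
Apply Theorem~\ref{thm:diag} with $h(v)=v^{1/c}$ and $\delta_{j,r}(v)=v^{r^{1/\gamma_j}}$.
\end{proof}

For Clayton copulas, Theorem~\ref{thm:radial} gives the exact threshold in the reverse direction, for each parameter vector separately.

\begin{proposition}\label{prop:clayton}
Consider the model $T_c$ and Clayton copulas with $0\leq\gamma_1<\gamma_2$. For any fixed $\bbeta$, we have $X_{n-k:n}(c\bbeta)\geqst Y_{n-k:n}(\bbeta)$ if and only if
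\[
c\geq c^*=\left(\prod_{l=0}^{k}\frac{1+l\gamma_2}{1+l\gamma_1}\right)^{1/(k+1)}.
\]
\end{proposition}
\begin{proof}
Let $\eta(t)=\phi_1\bigl(\psi_2(t)^{c^*}\bigr)$. Then $\eta'(t)=c^*(1+\gamma_2t)^{c^*\gamma_1/\gamma_2-1}$. Since $\gamma_1(1+l\gamma_2)\leq\gamma_2(1+l\gamma_1)$ for each $l$, we have $c^*\gamma_1\leq\gamma_2$. So $\eta$ is concave and $\eta(t)/t$ is decreasing.

Put $\Lambda_j=-\log\psi_j(R_j)$. The relation $R_1\leqst\eta(R_2)$ is equivalent to $\Lambda_1\leqst c^*\Lambda_2$. By \eqref{eq:will}, the density of $\Lambda_j$ is proportional to $e^{-y}(1-e^{-\gamma_jy})^k$, or to $e^{-y}y^k$ if $\gamma_j=0$. Evaluating a beta or gamma integral, we find
\[
\Eb\, e^{-z\Lambda_j}=\prod_{l=0}^k\frac{1+l\gamma_j}{1+l\gamma_j+z},\qquad z\geq0.
\]
Hence $\Lambda_1$ and $c^*\Lambda_2$ are sums of independent exponential variables with rates $\mu_l=1+l\gamma_1$ and $\lambda_l=(1+l\gamma_2)/c^*$, respectively. The ratios $\lambda_l/\mu_l$ increase with $l$ and have product $1$, so their partial products are at most $1$. By Lemma~\ref{lem:BP}, $\Lambda_1\leqst c^*\Lambda_2$, and Theorem~\ref{thm:radial} gives the dominance for all $c\geq c^*$.

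Conversely, let $y=-\log F(x)\downarrow0$, so that $t_i\sim\beta_iy$. The probability that all components of $\bY$ in a set $B$ survive $x$ is the integral of $(-1)^{|B|}\psi_2^{(|B|)}(z_B)$ over $\prod_{i\in B}[0,t_i]$. By inclusion-exclusion,
\begin{equation}\label{eq:asym}
\Pb(Y_{n-k:n}>x)\sim e_{k+1}(\bbeta)\,y^{k+1}\prod_{l=0}^k(1+l\gamma_2).
\end{equation}
The same holds for $\bX$, with $c\bbeta$ and $\gamma_1$. Dominance therefore requires $c\geq c^*$.
\end{proof}

\subsection{The PHR and odds-Marshall-Olkin models}

\begin{proposition}\label{prop:phr}
Consider either of the models $T_e$ and $T_o$. In each of the following cases, $X_{r:n}(c\bbeta)\leqst Y_{r:n}(\bbeta)$ for every $\bbeta$ if and only if $c\geq c^*$:
\begin{enumerate}
\item (AMH copulas) $0\leq\gamma_1\leq\gamma_2<1$ and $c^*=\bigl(\frac{1-\gamma_1}{1-\gamma_2}\bigr)^{1-1/r}$;
\item (Clayton copulas) $0<\gamma_1\leq\min\{1,\gamma_2\}$ and $c^*=r^{1/\gamma_1-1/\gamma_2}$.
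\end{enumerate}
\end{proposition}
\begin{proof}
We apply Theorem~\ref{thm:diag} with $h_e(v)=1-(1-v)^c$ or $h_o(v)=\frac{cv}{1+(c-1)v}$. As $v\to0$, both are asymptotic to $cv$, while $\delta_{j,r}(v)$ is asymptotic to $(1-\gamma_j)^{1-r}v^r$ in the first case and to $r^{-1/\gamma_j}v$ in the second. Thus \eqref{eq:diag} requires $c\geq c^*$.

Both functions increase with $c$, and $h_e\geq h_o$ for $c\geq1$ because $(1-v)^{1-c}\geq1+(c-1)v$. It therefore suffices to verify \eqref{eq:diag} for $h_o$ with $c=c^*\geq1$. Write $v=1/(1+z)$, so that $h_o(v)=1/(1+z/c^*)$.
\begin{enumerate}
\item (AMH copulas) We have
\[
\frac1{\delta_{j,r}(v)}=1+\sum_{l=1}^r\binom rl(1-\gamma_j)^{l-1}z^l.
\]
For $l\leq r$, the choice of $c^*$ gives $(1-\gamma_1)^{l-1}(c^*)^{-l}\leq(1-\gamma_2)^{l-1}$, and \eqref{eq:diag} follows term by term.
\item (Clayton copulas) For $y>1$, the equation $\delta_{j,r}(v)=1/y$ has the solution $z=z_j(y)$, where
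\[
r^{1/\gamma_j}z_j(y)=(y^{\gamma_j}+r-1)^{1/\gamma_j}-r^{1/\gamma_j}=\int_1^y\bigl(1+(r-1)u^{-\gamma_j}\bigr)^{1/\gamma_j-1}\,du.
\]
In the integrand the base is at least $1$. Neither the base nor the exponent decreases on passing from $j=2$ to $j=1$, and the exponent is nonnegative for $j=1$. Hence $z_2(y)/c^*\leq z_1(y)$, which is \eqref{eq:diag}.
\end{enumerate}
\end{proof}

Finally, we characterise when a dependent and heterogeneous exponential system dominates one with i.i.d.\ exponential components.

\begin{corollary}
Let $2\leq r\leq n-1$. Let $Y_1,\ldots,Y_n$ be exponential with rates $\beta_1,\ldots,\beta_n$, and let $X_1,\ldots,X_n$ be independent exponential variables with rate $\lambda$. Assume one of the following:
\begin{enumerate}
\item the copula of $\bY$ is AMH with parameter $\gamma\in[0,1)$, and $d_r=(1-\gamma)^{1-r}$;
\item the survival copula of $\bY$ is Clayton with parameter $\gamma>0$, and $d_r=\prod_{l=0}^{r-1}(1+l\gamma)$.
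\end{enumerate}
Then $X_{r:n}\leqst Y_{r:n}$ if and only if $\binom nr\lambda^r\geq d_r\,e_r(\bbeta)$.
\end{corollary}
\begin{proof}
Let $Z_1,\ldots,Z_n$ be independent exponential variables with rates $d_r^{1/r}\beta_i$. Then $Z_{r:n}\leqst Y_{r:n}$. In the first case this is Proposition~\ref{prop:phr} with $\gamma_1=0$. In the second case it is Proposition~\ref{prop:clayton} with $\gamma_1=0$ and $k=r-1$, applied to $-\mathbf{Z}$ and $-\bY$, which follow a PRHR model. Sufficiency now follows from assertion~2 of Lemma~\ref{lem:BP}.

For necessity, note that $\Pb(Y_{r:n}\leq x)\sim d_r\,e_r(\bbeta)x^r$ as $x\downarrow0$. In the second case this is \eqref{eq:asym}. In the first case it follows by inclusion-exclusion from $\Pb(\max_{i\in B}Y_i\leq x)\sim(1-\gamma)^{1-|B|}\beta^Bx^{|B|}$. Comparing with $\Pb(X_{r:n}\leq x)\sim\binom nr\lambda^rx^r$ gives the stated inequality.
\end{proof}

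\end{document}
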